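# A Short Convergence Proof for the Soft-Thresholding Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mistake bound of Xie, Fan, Verscheure and Ren for a margin perceptron that soft-thresholds its weights after every update. Their proof decomposes the model over several index sets, bounds its norm by induction, and compares that bound with a second estimate. We give a proof that expands two squares and adds the results. First, it uses no lemma and gives the same bound under the same conditions. Second, the same two lines handle rounding in the update, including two error terms that the original argument omits. Lastly, the generalization bound follows from one union bound, without its $\ln m$ term.

## 1 Introduction

This paper is about the convergence of a sparse online classifier. Let $Z=\{(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)\}$ be examples in $\mathbb R^d\times\{-1,1\}$ with $\|\mathbf x_i\|<R$. The method of Xie et al. [12] takes a perceptron step whenever an example has margin at most $\tau$, and then shrinks each weight it touched toward zero by up to $\lambda$. Suppose that some unit vector $\mathbf u$ and some $\rho>0$ satisfy

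$$\langle y\mathbf x-\mathbf b,\mathbf u\rangle\ge\rho\qquad\text{for all }(\mathbf x,y)\in Z\text{ and all }\|\mathbf b\|_\infty\le\lambda. \tag{1}$$

Their main result [12, Theorem 2] bounds the number of updates, and hence of mistakes, by

$$k=(R/\rho)^2 .$$

They write $\rho=(1-\epsilon_{\lambda,\gamma})\gamma$ and use $\|\mathbf b\|_\infty<\lambda$, which is equivalent for $\lambda>0$ by continuity.

There are two classical proofs for the ordinary perceptron. Novikoff [10] compares an upper bound on $\|\mathbf w\|$ with a lower bound on $\langle\mathbf w,\mathbf u\rangle$. Ridgway [11] shows that every update moves $\mathbf w$ closer to a fixed multiple of $\mathbf u$; see [2, 5] and the recent extension to subgradient steps in [1]. Distance to a fixed comparator also underlies the regret analysis of truncated gradient [8], which is the closest earlier treatment of thresholding. Regret bounds in turn give mistake bounds for a different sparse method [13].

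The only proof we know of the present theorem is the one in [12], which follows Novikoff. It has two drawbacks. First, thresholding is analyzed twice, once in each estimate, and the upper estimate needs a lemma of its own. Second, rounding is included in only one of the two estimates.

We follow Ridgway instead, with the same target point as in [1]. What makes the proof short is that the shrinkage quantity of [12], defined there by cases, is an inner product with the vector that thresholding removes. This vector is also an admissible $\mathbf b$ in (1), so one expansion accounts for the whole effect of thresholding.

Table 1: Notation

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $\mathbf z$ | Signed example $y\mathbf x$ | $\tau\ge0$ | Margin threshold |
| $\mathbf w,\mathbf w'$ | Model before and after an update | $\lambda\ge0$ | Thresholding level |
| $\tilde{\mathbf w}$ | Model just before thresholding | $\epsilon_\lambda$ | Shrinkage of an update |
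| $\mathbf v$ | Vector removed by thresholding | $T$ | Number of updates considered |
| $\mathbf w^{(t)}$ | Model after $t$ updates | $\lVert\cdot\rVert$ | Euclidean norm |

## 2 Challenges in the Convergence Analysis

Table 1 lists the notation. We first describe the update, and then a condition that the theorem needs but does not display.

### 2.1 The Thresholded Update

As in [12], we take the learning rate $\eta$ to be 1. Any other rate reduces to this case on dividing $\mathbf w$, $\lambda$ and $\tau$ by $\eta$. Training starts at $\mathbf w^{(0)}=\mathbf 0$, and examples may arrive in any order and be repeated. An example triggers an update when $\langle\mathbf w,\mathbf z\rangle\le\tau$. The update is

$$\tilde{\mathbf w}=\mathbf w+\mathbf z,\qquad \mathbf w'=\tilde{\mathbf w}-\mathbf v,\qquad
v_j=\begin{cases}\operatorname{sgn}(\tilde w_j)\min(|\tilde w_j|,\lambda)&\text{if }x_j\ne0,\\0&\text{if }x_j=0.\end{cases} \tag{2}$$

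The method may also stop at a density limit, which cannot increase the number of updates.

The shrinkage $\epsilon_\lambda$ of an update is defined in [12] as a sum over the support of $\mathbf x$. Coordinate $j$ contributes $\lambda|\tilde w_j|$ if $|\tilde w_j|\ge\lambda$, and $\tilde w_j^2$ otherwise. In both cases this is $v_j\tilde w_j$. Moreover, $v_j$ and $w'_j$ never have opposite signs. Hence

$$\|\mathbf v\|_\infty\le\lambda,\qquad\langle\mathbf v,\tilde{\mathbf w}\rangle=\epsilon_\lambda,\qquad\langle\mathbf v,\mathbf w'\rangle\ge0. \tag{3}$$

### 2.2 The Condition on the Margin Threshold

The proof in [12] assumes, through its Lemma 2, that every update satisfies

$$\epsilon_\lambda\ge2\tau. \tag{4}$$

This is automatic when $\tau=0$. It is not repeated in the statement of their Theorem 2, but that statement is false without some restriction on $\tau$, even if only misclassifications are counted.

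To see this, take $\lambda=\rho=1$, $R=5$, $\mathbf u=(1,0)$ and $\tau=1000$, so that $k=25$. Present 60 copies of $(2,4)$ and then 28 copies of $(2,-4)$, all labeled $+1$. Condition (1) holds, and every example triggers an update. After $j$ examples of the second kind, the model is $(60+j,\,180-5j)$ and its score on $(2,-4)$ is $22j-600$. This is negative for $j=0,\dots,27$, so there are $28>k$ misclassifications.

We therefore state (4) explicitly.

## 3 A Short Analysis of the Soft-Thresholding Perceptron

Section 3.1 proves the main theorem. Section 3.2 adds numerical errors, and Section 3.3 derives the generalization bound.

### 3.1 Convergence of the Method

**Theorem 1.** *Assume (1) and $\|\mathbf x_i\|<R$ for all $i$. If the method makes $T$ updates, each satisfying (4), then $T\le k$.*

*Proof.* Let $\mathbf c=(R^2/\rho)\mathbf u$. Since $\langle\mathbf w,\mathbf z\rangle\le\tau$ and $\|\mathbf z\|<R$ at an update,

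$$\|\mathbf w+\mathbf z-\mathbf c\|^2-\|\mathbf w-\mathbf c\|^2=\langle\mathbf z,\,2\mathbf w+\mathbf z-2\mathbf c\rangle<2\tau+R^2-2\langle\mathbf z,\mathbf c\rangle. \tag{5}$$

By (3),

$$\|\mathbf w'-\mathbf c\|^2-\|\tilde{\mathbf w}-\mathbf c\|^2=-\langle\mathbf v,\,\tilde{\mathbf w}+\mathbf w'-2\mathbf c\rangle\le-\epsilon_\lambda+2\langle\mathbf v,\mathbf c\rangle. \tag{6}$$

Add the two lines, then use (4) and (1):

$$\|\mathbf w'-\mathbf c\|^2-\|\mathbf w-\mathbf c\|^2<R^2-2\langle\mathbf z-\mathbf v,\mathbf c\rangle\le-R^2 .$$

The squared distance to $\mathbf c$ starts at $\|\mathbf c\|^2=kR^2$ and is never negative, so $T\le k$. ∎

**Discussion.** The proof in [12] uses four index sets, an orthogonal decomposition, an inductive lemma on the norm, a separate progress estimate and the Cauchy–Schwarz inequality. Here there is one decreasing quantity, and each hypothesis is used once. For $\lambda=\tau=0$ the statement is the classical perceptron theorem, and (5) is Ridgway's computation. Thresholding thus adds only the observation (3) and the line (6) to the classical proof.

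Condition (4) depends on the run. The following supplement gives a condition that can be checked before training.

**Proposition 1.** *Assume (1) and $\|\mathbf x_i\|<R$ for all $i$. For every $\tau\ge0$ there are at most $Q/\rho^2$ updates, where $Q=(R-\lambda)^2+2\tau(1-\lambda/R)$. If $\tau\le\lambda R$, this bound is at most $k$.*

*Proof.* Taking $\mathbf b=\lambda\mathbf u$ in (1) shows that $\lambda<R$, so $Q>0$. Let $\theta=\lambda/R$. Since $|\theta z_j|\le\lambda$, rule (2) gives $|w'_j|\le|\tilde w_j-\theta z_j|$ for every $j$. Therefore

$$\|\mathbf w'\|^2\le\|\mathbf w+(1-\theta)\mathbf z\|^2\le\|\mathbf w\|^2+Q .$$

For $\mathbf c=(Q/\rho)\mathbf u$ it follows that

$$\|\mathbf w'-\mathbf c\|^2-\|\mathbf w-\mathbf c\|^2\le Q-2\langle\mathbf z-\mathbf v,\mathbf c\rangle\le-Q .$$

The squared distance starts at $Q^2/\rho^2$, which gives the bound. Finally, $\tau\le\lambda R$ implies $Q\le R^2-\lambda^2$. ∎

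### 3.2 Convergence with Numerical Errors

As in [12], we let the addition in (2) be rounded, and treat the margin test and the thresholding as exact. Thus

$$\tilde{\mathbf w}=\mathbf p+\mathbf e,\qquad\mathbf p=\mathbf w+\mathbf z,\qquad\|\mathbf e\|\le\varepsilon\|\mathbf p\|, \tag{7}$$

and $\mathbf v$, $\mathbf w'$ and $\epsilon_\lambda$ are computed from this $\tilde{\mathbf w}$. This covers the model of [12], where all updated coordinates share one relative error. It also allows a different error in each coordinate. Put $\kappa=2\varepsilon+\varepsilon^2$.

**Theorem 2.** *Assume (1), (7) and $\|\mathbf x_i\|<R$ for all $i$. Suppose that the method makes $T$ updates, each satisfying*

$$\epsilon_\lambda\ge2\tau+\kappa\,(TR^2+2\tau). \tag{8}$$

*Then $\|\mathbf w^{(t)}\|^2<tR^2$ for $1\le t\le T$, and $T\le k$.*

*Proof.* Let $B=\sqrt{TR^2+2\tau}$. Lines (5) and (6) remain valid, and they hold for every vector $\mathbf c$. If $\|\mathbf p\|\le B$ and $\|\mathbf p-\mathbf c\|\le B$, then

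$$\|\tilde{\mathbf w}-\mathbf c\|^2-\|\mathbf p-\mathbf c\|^2=2\langle\mathbf e,\mathbf p-\mathbf c\rangle+\|\mathbf e\|^2\le\kappa B^2 .$$

In that case, adding (5) and (6) and using (8) gives, as before,

$$\|\mathbf w'-\mathbf c\|^2-\|\mathbf w-\mathbf c\|^2<R^2-2\langle\mathbf z-\mathbf v,\mathbf c\rangle. \tag{9}$$

First take $\mathbf c=\mathbf 0$. If $\|\mathbf w^{(t-1)}\|^2\le(t-1)R^2$ and $t\le T$, then (5) gives $\|\mathbf p\|\le B$, and (9) gives $\|\mathbf w^{(t)}\|^2<tR^2$. By induction, both hold at all $T$ updates.

Now take $\mathbf c=(R^2/\rho)\mathbf u$ and suppose that $T>k$. By (1), $\langle\mathbf z,\mathbf c\rangle\ge R^2$. So whenever $\|\mathbf w-\mathbf c\|^2\le kR^2$, line (5) gives $\|\mathbf p-\mathbf c\|\le B$, and then (9) and (1) lower the squared distance by at least $R^2$. It starts at $kR^2$ and would therefore be negative after $T$ updates, a contradiction. ∎

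**Discussion.** Let $\epsilon^*_\lambda$ be the smallest shrinkage among the updates. For $\kappa>0$, condition (8) reads

$$T\le\frac{\epsilon^*_\lambda-2\tau}{\kappa R^2}-\frac{2\tau}{R^2}.$$

This is the range in [12, Theorem 1], except that the second-order term of $\kappa$ is discarded there. The progress estimate in [12] also omits the rounding error. Theorem 2 includes both terms.

Keeping the second-order term costs nothing under rounding to nearest. If the unit roundoff is $\mathit{eps}$ and there is no overflow or underflow, the relative error of an addition is at most $\varepsilon=\mathit{eps}/(1+\mathit{eps})$ [7]. Then $\kappa\le2\,\mathit{eps}$, so the whole range stated in [12] for that precision is covered.

A different error model, with bounded absolute errors that reduce the margin, is analyzed for the ordinary perceptron in [4].

### 3.3 Generalization Error Bound

Let $Z$ be drawn i.i.d. from a distribution $D$, with $R,\rho,\lambda,\tau$ fixed in advance. Write $\operatorname{err}(\mathbf w)=\Pr_D[y\langle\mathbf w,\mathbf x\rangle\le0]$.

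The compression argument of [12] requires a final model consistent with $Z$, so we let training run to convergence. Precisely, the examples are visited in a fixed order in which every index recurs indefinitely (for instance, cyclically), and the density limit does not interrupt the run. Let $\mathbf w_Z$ be the model after the last update.

**Theorem 3.** *Fix $\delta\in(0,1)$ and an integer $n$ with $\lfloor k\rfloor\le n<m$. With probability at least $1-\delta$, if the sample and all updates satisfy the hypotheses of Theorem 1, then*

$$\operatorname{err}(\mathbf w_Z)<\frac1{m-n}\left(\ln\binom mn+\ln\frac1\delta\right). \tag{10}$$

*Proof.* Call the right-hand side $\alpha$. We may assume $\alpha\le1$. For a set $I$ of $n$ indices, let $\mathbf w_I$ be the final model when examples outside $I$ are skipped and at most $n$ updates are allowed. This model is independent of the other $m-n$ examples. The probability that it has error at least $\alpha$ and yet has positive margin on all of them is therefore at most

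$$(1-\alpha)^{m-n}\le e^{-\alpha(m-n)}=\delta\Big/\binom mn .$$

With probability at least $1-\delta$, this happens for no $I$.

By Theorem 1, the full run makes at most $n$ updates, so some $I$ contains every example that triggers one. Skipping the other examples changes nothing, so $\mathbf w_Z=\mathbf w_I$. Every example is visited after the last update and therefore has margin greater than $\tau\ge0$. Hence $\operatorname{err}(\mathbf w_Z)<\alpha$. ∎

For $n=k$, bound (10) is that of [12, Theorem 3] with the term $\ln m$ removed. The union bound is the compression argument of Littlestone and Warmuth [9]. Enlarging the set of update examples to a set of fixed size uses the stability property of [3], which is applied to the ordinary perceptron in [6]. Those papers also obtain sharper rates from it.

## 4 Conclusions

We have proved the mistake bound for the soft-thresholding perceptron by showing that each update lowers one squared distance by at least $R^2$. Writing the shrinkage as an inner product reduces the analysis of thresholding to a single line. The same computation gives the same bound with rounded updates, and a direct counting argument gives the generalization bound.
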